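\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}

\title{Preference-CFR Revisited:\\ Convergence without Blackwell Approachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual Regret Minimization (CFR) is the standard method for solving imperfect-information games. Preference-CFR steers it toward a chosen playing style by weighting the regret of each action. Its convergence theorem covers two update rules, regret matching (RM) and best response (BR), and was argued through Blackwell approachability. That argument is not valid for BR, the rule recommended in practice.

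We give an elementary proof that uses no approachability. For RM, one inequality yields every announced guarantee, with a smaller constant. For BR, a pigeonhole argument over time scales proves convergence to Nash equilibrium in two-player zero-sum games, including extensive-form games. Its normal-form case takes about a page and contains Robinson's theorem on fictitious play, with a polynomial rate and without her induction on submatrices. The other three assertions about BR are false: the $T^{-1/2}$ rate, convergence to coarse correlated equilibrium, and the vulnerability bound. We give a counterexample to each.
\end{abstract}

\section{Introduction}

The strongest poker programs are built on CFR \citep{bowling2015,brown2019}, whose average strategy approaches Nash equilibrium (NE) in two-player zero-sum games. \citet{ju2025} proposed Preference-CFR (Pref-CFR) to influence which strategy is found. A preference degree $\delta$ favors selected actions, and a vulnerability degree $\beta$ sets how much exploitability is tolerated.

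Their main result (Section~4.1 and Appendix~B of that paper) says that Pref-CFR keeps the guarantees of CFR. It reaches NE in two-player zero-sum games and coarse correlated equilibrium (CCE) in general games. The positive part of the average regret has norm at most $L|\A|\delta^*/\sqrt T$, where $L$ is the payoff range, $\A$ the action set and $\delta^*$ the largest preference degree. With $\beta>0$, it reaches a $\beta$-NE in normal-form games. There are two reasons to revisit this result.

First, the RM rule needs much less than the original proof uses. It requires no half-spaces, no comparison of distances and no separate treatment of $\beta$.

Second, the BR rule is deterministic and pure, so it cannot have vanishing regret against every opponent. Its convergence has to come from the way two such learners interact in a zero-sum game.

Table~\ref{tab:claims} gives the outcome. The announced result cannot be proved in its entirety, because three of its entries are false. We prove all the others with no added hypothesis, and the proofs rely on no outside theorem.

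\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Announced guarantee & Pref-CFR(RM) & Pref-CFR(BR)\\
\midrule
NE in two-player zero-sum games & Theorem~\ref{thm:main}(a) & Theorem~\ref{thm:main}(b)\\
CCE in general-sum games & Theorem~\ref{thm:main}(a) & false (Section~\ref{ex:cce})\\
Rate $L|\A|\delta^*/\sqrt T$ & Theorem~\ref{thm:main}(a) & false (Section~\ref{ex:rate})\\
Limiting exploitability at most $\beta$ & Theorem~\ref{thm:main}(a) & false (Section~\ref{ex:beta})\\
\bottomrule
\end{tabular}
\caption{The guarantees announced by \citet{ju2025}. The first three rows have $\beta=0$.}
\label{tab:claims}
\end{table}

\medskip\noindent\textbf{Related Work}\medskip

Two lines of research bear on this paper, one for each update rule.

The first concerns regret matching. \citet{hart2000} derived it from the approachability theorem of \citet{blackwell1956}, and \citet{hart2001} and \citet{cesa2003} analyzed its generalizations through potential functions. \citet{zinkevich2007} reduced regret in a game tree to regrets at information sets. Our treatment of RM is the familiar quadratic potential with weights inserted, followed by that reduction. We claim no new technique there.

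The second concerns fictitious play (FP), due to \citet{brown1951}. \citet{robinson1951} proved its convergence in zero-sum games by induction on submatrices, and \citet{shapiro1958} extracted the rate $T^{-1/(d-2)}$, where $d$ counts the actions of both players. Other proofs pass through continuous time \citep{harris1998,hofbauer2006}. Robinson's proof is the closest to ours, and we take from it the idea that a recently played action has a nearly maximal score. The link between regret and infrequent switching is due to \citet{fudenberg1995} and \citet{monderer1997}. \citet{abernethy2021} showed for the identity matrix that lexicographic tie-breaking forces the duality gap to grow, and Lemma~\ref{lem:loop} uses the same mechanism.

In game trees, the FP of \citet{heinrich2015} computes a full best response to the opponent's average strategy, which the local BR rule does not. \citet{ju2024} introduced the unweighted local rule, with the same approachability argument that we discuss in Section~\ref{sec:gap}. We know of no earlier valid convergence proof for the weighted rule, or for the local rule in game trees.

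\section{Notation and Preliminaries}

\subsection{Game Theory}

\subsubsection{Extensive-Form and Normal-Form Games}

All games are finite and have perfect recall, and chance moves are allowed. Player $i$ owns the information sets in $\I^i$, and $\I=\bigcup_i\I^i$. The actions at $I$ form an ordered set $\A(I)$, and $d=\sum_{I\in\I}|\A(I)|$. A profile $\sigma$ takes action $a$ at $I$ with probability $\sigma(I,a)$ and gives player $i$ the expected payoff $u^i(\sigma)$. All expected payoffs lie in an interval of length $L$.

The probability of reaching a node $h$ is the product of $\pi^i_\sigma(h)$, contributed by player $i$, and $\pi^{-i}_\sigma(h)$, contributed by the others and by chance. For $h\in I\in\I^i$, put
\[
x_\sigma(I)=\pi^i_\sigma(h),\qquad x_\sigma(I,a)=x_\sigma(I)\,\sigma(I,a).
\]
By perfect recall these do not depend on $h$. A normal-form game is the case in which each player has a single information set $I$, so that $x_\sigma(I)=1$.

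\subsubsection{Nash and Coarse Correlated Equilibrium}

Given profiles $\sigma_1,\dots,\sigma_T$, the average regret of player $i$ is
\[
\rho^i_T=\max_{\tau^i}\frac1T\sum_{t=1}^T\bigl(u^i(\tau^i,\sigma_t^{-i})-u^i(\sigma_t)\bigr).
\]
The empirical distribution of play draws $t$ uniformly and then plays $\sigma_t$. By definition it is an $\epsilon$-CCE when $\max_i\rho^i_T\le\epsilon$.

In a two-player zero-sum game, the exploitability of $\sigma$ is $\epsilon(\sigma)=\frac12\sum_i\max_{\tau^i}u^i(\tau^i,\sigma^{-i})$. The usual reach-weighted average $\bar\sigma_T$ satisfies $x_{\bar\sigma_T}=\frac1T\sum_t x_{\sigma_t}$. Payoffs are bilinear in the two players' parts of $x$ and add up to zero, so
\begin{equation}\label{eq:folk}
\epsilon(\bar\sigma_T)=\tfrac12(\rho^1_T+\rho^2_T).
\end{equation}
Convergence to NE means $\epsilon(\bar\sigma_T)\to0$. Equivalently, every limit point of $\bar\sigma_T$ is a NE.

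\subsection{Counterfactual Regret Minimization}

Let $V^i_\sigma(h)$ be player $i$'s expected payoff from node $h$ onward. For $I\in\I^i$, the counterfactual value and regret of an action are
\[
v_\sigma(I,a)=\sum_{h\in I}\pi^{-i}_\sigma(h)V^i_\sigma(ha),\qquad
r_\sigma(I,a)=v_\sigma(I,a)-\sum_b\sigma(I,b)v_\sigma(I,b).
\]
In particular,
\begin{equation}\label{eq:orth}
\sum_a\sigma(I,a)\,r_\sigma(I,a)=0.
\end{equation}
We abbreviate $x_t=x_{\sigma_t}$ and $r_t=r_{\sigma_t}$, and set $R_T=\sum_{t\le T}r_t$, $\bar R_T=R_T/T$ and $y^+=\max(y,0)$.

\section{Motivation}

\subsection{Why Approachability Does Not Apply to BR}\label{sec:gap}

Blackwell's argument shrinks the distance to a convex target by forcing one particular half-space, whose normal points from the nearest target point to the current average. For the nonpositive orthant this normal is $\bar R_t^+$. The proof of \citet{ju2025} forces a half-space whose normal is a single coordinate direction, and that direction changes over time. This does not shrink the distance to the orthant. In the game of Section~\ref{ex:cce}, the distance stays bounded away from zero.

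\subsection{Controlling the Growth of the Leading Score}

Call $\delta(I,a)R_t(I,a)$ the \emph{score} of action $a$. Under BR, the leading score never decreases. Consider a stretch of rounds in which every action used is also used near the end. Each of these actions finishes close to the lead, so its score has gained nearly as much as the leading score. In a zero-sum game, however, the regret gains of the actions used cancel exactly when weighted by usage. The leading scores must therefore have grown little.

Such a stretch is always available. Look back $1,K,K^2,\dots,K^d$ rounds from any moment. The set of actions seen cannot grow at every step, because there are only $d$ actions. This pigeonhole over scales, a standard device in combinatorics, replaces Robinson's induction.

\section{Method}

\subsection{Preference CFR}

Fix $\delta(I,a)\ge1$ and $\beta(I)\ge0$. Let $\delta^*=\max_{I,a}\delta(I,a)$ and $B_t(I,a)=R_t(I,a)-t\beta(I)$. The first profile $\sigma_1$ is arbitrary. After each round $t\ge1$, all information sets are updated simultaneously by one of two rules.

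\begin{description}
\item[Pref-CFR(RM).] $\sigma_{t+1}(I,a)$ is proportional to $\delta(I,a)B_t^+(I,a)$. If all these numbers vanish, $\sigma_{t+1}(I,\cdot)$ may be any distribution.
\item[Pref-CFR(BR).] $\sigma_{t+1}$ chooses at $I$ the first action that maximizes $\delta(I,a)R_t(I,a)$.
\end{description}

The first rule contains Equation~(13) of \citet{ju2025} and the RM iteration with vulnerability from their Appendix~B.3. The second is their Equation~(14), with the lexicographic convention for $\arg\max$ from their Section~2.1.3. Their BR rule with vulnerability, Equation~(16), is treated in Section~\ref{ex:beta}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] In any game, Pref-CFR(RM) satisfies, for all $I$ and $T$,
\[
\bigl\|(\bar R_T(I,\cdot)-\beta(I))^+\bigr\|_2\le L\sqrt{|\A(I)|\,\delta^*/T}.
\]
Consequently,
\[
\rho^i_T\le\sum_{I\in\I^i}\Bigl(\beta(I)+L\sqrt{|\A(I)|\,\delta^*/T}\Bigr).
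\]
For $\beta=0$, this gives convergence at rate $T^{-1/2}$ to CCE, and to NE in two-player zero-sum games. For a common $\beta\ge0$ in a two-player zero-sum normal-form game, it gives $\epsilon(\bar\sigma_T)\le\beta+O(T^{-1/2})$.
\item[(b)] In any two-player zero-sum game, Pref-CFR(BR) satisfies $\bar R_T^+(I,a)\to0$ for all $(I,a)$, and $\epsilon(\bar\sigma_T)\to0$. In normal-form games, however ties are broken,
\[
\epsilon(\bar\sigma_T)\le6L(\delta^*)^2\,T^{-1/(d+1)}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}.

\subsection{Analysis of the Guarantees}

Part (a) lowers the announced factor $|\A|\delta^*$ to its square root. A strong preference therefore costs less in the worst case than the original bound suggests.

With constant $\delta$ in a normal-form game, the BR rule is FP, because $R_t(I,a)$ differs from the cumulative payoff of $a$ by a term independent of $a$. Part (b) thus contains Robinson's theorem. Our exponent is slightly weaker than Shapiro's. In exchange, the proof needs no subgames, no minimax theorem and no continuous-time limit, and it handles unequal weights at no extra cost.

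Game trees require one more step, because the cancellation says nothing about an information set that its owner avoids. We use the fixed order on actions to show that the profile changes in a vanishing fraction of rounds. Section~\ref{ex:ties} shows that some condition on ties is necessary.

\section{Examples}

\subsection{Pref-CFR(BR) Need Not Converge to CCE}\label{ex:cce}

We use the miscoordination familiar from FP \citep{fudenberg1993}. Two players each choose between $a<b$. Both receive $1$ if their choices differ and $0$ otherwise. Give both the preferences $(\delta(a),\delta(b))=(2,1)$ and start at $(a,a)$.

By symmetry the players always choose alike and earn $0$. In each round the unused action has regret $1$, so $\rho^i_T\ge\frac12$ for all $T$. Taking the product of the average strategies does not help. Each player repeats $a,b,a$, so that product tends to a profile paying $\frac49$, while deviating to $b$ pays $\frac23$.

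\subsection{Pref-CFR(BR) Need Not Converge at Rate $T^{-1/2}$}\label{ex:rate}

Take $\delta\equiv2$, so that the rule is FP. \citet[Theorem~1.1]{abernethy2026}, extending the case $k=3$ of \citet{wang2025}, prove the following. For every integer $k\ge2$ there are a skew-symmetric payoff matrix and a common first action after which simultaneous FP has unique best responses and duality gap $\Theta(T^{-1/k})$. The duality gap is $2\epsilon(\bar\sigma_T)$. Hence the announced rate fails, and no positive exponent works for all zero-sum games.

\subsection{Pref-CFR(BR) Can Exceed the Vulnerability Degree}\label{ex:beta}

Equation~(16) of \citet{ju2025} plays a maximizer of $B_t$ if some entry of $B_t$ is positive. Otherwise it plays proportionally to $\delta-1$. One could also maximize $\delta B_t$ in the first case. We refute both versions, writing $w=1$ for the former and $w=2$ for the latter.

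Fix any $\beta>0$. Give both players actions $a<b$ with preferences $(2,1)$, so that the fallback action is $a$. Start at $(a,a)$ in the zero-sum game whose row player receives
\[
\begin{pmatrix}0&-2\beta-w\\ 2\beta&4\beta+1\end{pmatrix}.
\]
A round of $(a,a)$ adds $(-\beta,\beta)$ to the row player's vector $B^1$ and $(-\beta,\beta+w)$ to the column player's vector $B^2$. A round of $(b,b)$ adds $(-7\beta-w-1,-\beta)$ and $(\beta+1,-\beta)$, respectively. With $c=8\beta+w+1$, induction on $k\ge0$ gives
\[
\begin{array}{cccc}
t&B^1_t&B^2_t&\sigma_{t+1}\\ \hline
2k&(-ck,\;0)&(k,\;wk)&(a,a)\\
2k+1&(-ck-\beta,\;\beta)&(k-\beta,\;wk+w+\beta)&(b,b).
\end{array}
\]
For even $T$ we get $\rho^1_T=\beta$ and $\rho^2_T=\beta+w/2$. By \eqref{eq:folk}, the exploitability tends to $\beta+w/4>\beta$.

\subsection{Tie-Breaking Matters in Game Trees}\label{ex:ties}

Player 1 chooses Out, worth $0$, or In. After In, both players choose $a$ or $b$ simultaneously. Player 1 then receives $-1$ if the choices agree and $3$ otherwise. The game is zero-sum with value $1$.

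Let $\delta\equiv2$, and start with Out and $(a,a)$. While player 1 stays Out, all of player 2's counterfactual regrets are zero. If player 2 may break ties freely, she can copy player 1's choice between $a$ and $b$, which is determined by the past. Then In has regret $-1$ in every round, player 1 stays Out forever, and $\epsilon(\bar\sigma_T)\ge\frac12$.

\section{Conclusion and Prospect}

The RM version of Pref-CFR has all the announced guarantees, by a single potential inequality. The BR version converges to NE in two-player zero-sum games, by a cancellation identity and a pigeonhole argument. It lacks the other three guarantees, so applications that depend on the tolerance $\beta$ or on general-sum convergence should use RM.

Our proof gives no explicit rate for BR in game trees, and it does not address sampled or alternating updates. These are natural next questions.

\section*{Impact Statement}

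This work is theoretical. It identifies which guarantees users of Pref-CFR can rely on.

\appendix

\section{Proof of Convergence of Pref-CFR}\label{app}

\subsection{Counterfactual Regrets Add Up to Total Regret}

The following is the decomposition of \citet{zinkevich2007}, written as an identity.

\begin{lemma}\label{lem:cfr}
For all profiles $\sigma,\tau$ we have $|r_\sigma(I,a)|\le L$, and for every player $i$,
\begin{equation}\label{eq:decomp}
u^i(\tau^i,\sigma^{-i})-u^i(\sigma)=\sum_{I\in\I^i}\sum_a x_\tau(I,a)\,r_\sigma(I,a).
\end{equation}
\end{lemma}

\begin{proof}
For $I\in\I^i$, the definitions give $r_\sigma(I,a)=\sum_{h\in I}\pi_\sigma^{-i}(h)\bigl(V^i_\sigma(ha)-V^i_\sigma(h)\bigr)$. This is the difference between two expected payoffs against $\sigma^{-i}$. In both, player $i$ takes the actions leading to $I$ and otherwise follows $\sigma^i$, except that in the first she takes $a$ at $I$. Hence $|r_\sigma(I,a)|\le L$.

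Now play $(\tau^i,\sigma^{-i})$ and add the increments of $V^i_\sigma$ along the path. The sum telescopes, and its expectation is the left side of \eqref{eq:decomp}. Moves by chance or by other players have mean increment zero. Player $i$ moves from $h\in I$ to $ha$ with probability $x_\tau(I,a)\pi^{-i}_\sigma(h)$, which gives the right side.
\end{proof}

Average \eqref{eq:decomp} over $\sigma=\sigma_1,\dots,\sigma_T$ and use $\sum_a x_\tau(I,a)\le1$ to obtain
\begin{equation}\label{eq:local}
\rho^i_T\le\sum_{I\in\I^i}\max_a\bar R_T^+(I,a).
\end{equation}

\subsection{Pref-CFR(RM) Has Every Announced Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $I$ and drop it from the notation. Since $B_t\le B_{t-1}^++r_t$,
\[
\sum_a\delta(a)B_t^+(a)^2\le\sum_a\delta(a)B_{t-1}^+(a)^2+2\sum_a\delta(a)B_{t-1}^+(a)r_t(a)+|\A|\delta^*L^2.
\]
The vector $\delta B^+_{t-1}$ is a multiple of $\sigma_t$, possibly the zero multiple, so the cross term vanishes by \eqref{eq:orth}. Summing over $t$ and using $\delta\ge1$ gives $\|B_T^+\|_2^2\le T|\A|\delta^*L^2$. Dividing by $T^2$ proves the first bound. The rest follows from \eqref{eq:local} and \eqref{eq:folk}.
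\end{proof}

\subsection{Pref-CFR(BR) Converges in Normal-Form Games}

From now on the game is two-player zero-sum and the rule is BR. The two lemmas of this subsection hold in any game tree and for any tie-breaking.

For $t\ge2$, write $\sigma_t(I)$ for the action chosen at $I$, whether or not $I$ is reached. Let
\[
M_t(I)=\max_a\delta(I,a)R_t(I,a)
\]
be the leading score. Every score, and hence $M_t(I)$, changes by at most $\delta^*L$ per round. By \eqref{eq:orth}, $M_1(I)\ge0$ and the action chosen in a round $t\ge2$ has $r_t=0$. Its score is therefore $M_{t-1}(I)$ both before and after that round. So for $t\ge2$,
\begin{equation}\label{eq:mono}
M_t(I)\ge M_{t-1}(I)\ge0,\qquad\text{and}\qquad M_t(I)=M_{t-1}(I)\ \text{ if }\sigma_{t+1}=\sigma_t.
\end{equation}
Since $\delta\ge1$, we have $R_T^+(I,a)\le M_T(I)$. It thus suffices to bound $M_T(I)$.

\begin{definition}
Let $K\ge1$ be an integer. A \emph{$K$-window} is an interval of rounds $W=\{s+1,\dots,t\}$ with $s\ge1$ and length $Km$, for some integer $m\ge1$, such that every pair $(I,a)$ chosen in $W$ is also chosen in the last $m$ rounds of $W$. We put
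\[
\Delta_W(I)=M_t(I)-M_s(I),\qquad N_W(I)=\sum_{p\in W}x_p(I).
\]
\end{definition}

\begin{lemma}\label{lem:tile}
For all $K$ and $T$, the rounds $1,\dots,T$ split into an initial interval of at most $K^d$ rounds followed by $K$-windows.
\end{lemma}

\begin{proof}
Suppose $T>K^d$. For $0\le j\le d$, let $S_j$ be the set of pairs chosen in the last $K^j$ rounds. These are $d+1$ nested nonempty subsets of a $d$-element set, so $S_j=S_{j+1}$ for some $j<d$. The last $K^{j+1}$ rounds then form a $K$-window. Remove them and repeat.
\end{proof}

\begin{lemma}\label{lem:window}
Let $C=2|\I|L(\delta^*)^2$. Every $K$-window $W$ satisfies
\[
\sum_{I\in\I}N_W(I)\,\Delta_W(I)\le C|W|^2/K.
\]
\end{lemma}

\begin{proof}
Adding \eqref{eq:decomp} over the two players gives, for any rounds $p$ and $q$,
\[
\sum_{I,a}x_p(I,a)\,r_q(I,a)=u^1(\sigma_p^1,\sigma_q^2)-u^1(\sigma_q^1,\sigma_p^2).
\]
The right side is antisymmetric in $(p,q)$. Sum over $p,q\in W=\{s+1,\dots,t\}$ and put $X=\sum_{p\in W}x_p$. This yields
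\begin{equation}\label{eq:cancel}
\sum_{I,a}X(I,a)\bigl(R_t(I,a)-R_s(I,a)\bigr)=0.
\end{equation}
If $X(I,a)>0$, then $(I,a)$ is chosen in $W$, and hence in its last $m=|W|/K$ rounds. So $a$ had the leading score at most $m$ rounds before time $t$, and its score at time $t$ is at least $M_t(I)-2\delta^*Lm$. Its score at time $s$ is at most $M_s(I)$. Subtract and divide by $\delta(I,a)\in[1,\delta^*]$. Since $\Delta_W(I)\ge0$, we get
\[
R_t(I,a)-R_s(I,a)\ge\Delta_W(I)/\delta^*-2\delta^*Lm.
\]
Insert this in \eqref{eq:cancel} and use $\sum_aX(I,a)=N_W(I)\le|W|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) in normal form]
Here $|\I|=2$ and $N_W(I)=|W|$, so Lemma~\ref{lem:window} reads $\sum_I\Delta_W(I)\le C|W|/K$. Summing over the partition in Lemma~\ref{lem:tile} gives
\[
\sum_IM_T(I)\le CK^d+CT/K.
\]
For $K=\lfloor T^{1/(d+1)}\rfloor$, the right side is at most $3CT^{d/(d+1)}$. Apply \eqref{eq:local} and \eqref{eq:folk}, with $C=4L(\delta^*)^2$.
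\end{proof}

\subsection{Pref-CFR(BR) Converges in Extensive-Form Games}

We now use lexicographic tie-breaking.

\begin{definition}
A \emph{loop} of length $\ell$ is a nonconstant sequence of pure profiles $\tau_0,\dots,\tau_\ell$ with $\tau_\ell=\tau_0$. It \emph{occurs} at round $t\ge2$ if $\sigma_{t+k}=\tau_k$ for $0\le k\le\ell$.
\end{definition}

\begin{lemma}\label{lem:loop}
For every loop that occurs, there are $I\in\I$ and $\eta>0$ such that each occurrence $t$ satisfies
\[
x_t(I)=1,\qquad M_{t+\ell-1}(I)-M_{t-1}(I)=\eta.
\]
\end{lemma}

\begin{proof}
Call $I$ \emph{moving} if $\tau_k(I)$ is not constant in $k$. We first show that some moving $I$ has $x_{\tau_0}(I)=1$.

Suppose not. Then every $\tau_k$ agrees with $\tau_0$ wherever $x_{\tau_0}(I)=1$. By induction along paths, $\pi^j_{\tau_k}(h)$ is independent of $k$ for both players $j$ and all nodes $h$. Choose a moving $I$ below which its owner has no moving set; one exists by perfect recall. The values $v_{\tau_k}(I,\cdot)$ depend only on chance, the opponent's reach probabilities, and the owner's choices below $I$. They are therefore independent of $k$.

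When the choice at $I$ changes from $a$ to $b$, the score of $a$ has stayed fixed in the last round. The score of $b$ must have risen, since otherwise $a$ would still beat $b$, on score or on order. Hence $v(I,b)>v(I,a)$. Every change in the loop thus moves to a strictly higher value, which contradicts $\tau_\ell(I)=\tau_0(I)$.

So fix a moving $I$ with $x_{\tau_0}(I)=1$, and let $a=\tau_0(I)$. At an occurrence $t$, action $a$ is chosen in rounds $t$ and $t+\ell$. Therefore
\[
M_{t+\ell-1}(I)-M_{t-1}(I)=\delta(I,a)\sum_{k=0}^{\ell-1}r_{\tau_k}(I,a)=:\eta,
\]
which does not depend on $t$. By \eqref{eq:mono}, $\eta\ge0$. If $\eta=0$, the leading score is constant during the occurrence, so each chosen action is still a maximizer after its round. Every change then moves to an earlier action in the order. This again contradicts $\tau_\ell(I)=\tau_0(I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) in extensive form]
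We first show that each fixed loop occurs $o(T)$ times in the first $T$ rounds. Take $I$ and $\eta$ from Lemma~\ref{lem:loop}. In a $K$-window $W$, let $n$ count the occurrences $t$ with $\{t,\dots,t+\ell-1\}\subseteq W$. Then $N_W(I)\ge n$. Each round lies in at most $\ell$ of these intervals and $M_t(I)$ is nondecreasing, so $\Delta_W(I)\ge n\eta/\ell$. All terms in Lemma~\ref{lem:window} are nonnegative, and hence
\[
n^2\eta/\ell\le C|W|^2/K.
\]
At most $\ell\le\ell|W|/K$ further occurrences start in $W$. By Lemma~\ref{lem:tile}, the number of occurrences up to round $T$ is at most
\[
K^d+T\Bigl(\sqrt{C\ell/(\eta K)}+\ell/K\Bigr).
\]
Since $K$ is arbitrary, this number is $o(T)$.

Call a round $t\ge2$ a \emph{switch} if $\sigma_{t+1}\ne\sigma_t$, and let $P$ be the number of pure profiles. Fix $H$ and cut the rounds $2,3,\dots$ into blocks of length $H$. If a block has at least $P$ switches, play returns to a profile it has left, so a loop of length at most $H$ starts in that block. There are finitely many such loops, so only $o(T)$ of the blocks up to round $T$ are of this kind. The number of switches up to round $T$ is therefore at most $PT/H+o(T)$. Since $H$ is arbitrary, it is $o(T)$.

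By \eqref{eq:mono}, after round $1$ each $M_t(I)$ grows only at switches, and by at most $\delta^*L$ each time. Hence $R_T^+(I,a)\le M_T(I)=o(T)$ for all $(I,a)$. Finally, \eqref{eq:local} and \eqref{eq:folk} give $\epsilon(\bar\sigma_T)\to0$.
\end{proof}

\end{document}
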